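# Control energy bounds the conditioning error of smooth flow-based generative models under convex terminal constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far terminal control of a pre-trained flow-based model lands from the true conditional law. We assume that the flow is bi-Lipschitz, starts from a Gaussian, and ends in a law whose log-density has a bounded Hessian. The constraint set must be closed and convex. The model need not be log-concave, and the constraint may have probability zero. Let $\Delta$ measure the expected control energy together with any remaining violation. For every control, we bound the squared 2-Wasserstein distance to the conditional law by a multiple of $\Delta$ for affine constraints, of $\Delta\log(e+N/\Delta)$ for $N$ linear inequalities, and of $\Delta+d^{1/3}\Delta^{2/3}$ for any convex set in $\mathbb R^d$. The multiples depend only on the regularity constants of the model. These bounds follow from a transport inequality for conditioning in which the probability of the constraint does not appear. Gaussian examples attain the last two bounds, and one non-convex equation in the plane rules out any bound of this kind. For standard Gaussian data, the squared error of the optimal control is at most the expected number of active constraints, however rare the feasible set is.

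**Keywords.** Optimal control · Flow-based models · Conditional sampling · Convex constraints · Transport inequalities

**MSC.** 49Q22 · 60E15 · 52A40 · 68T07

## 1 Introduction

Generative models in science are often asked for samples that obey a side condition, such as boundary values, a conservation law or a safety corridor. The statistically correct target is the conditional law of the model given that condition. Sampling from it is intractable in general [9], and rejection sampling fails when the condition is rare or has probability zero. Many practical methods therefore take an ordinary sample and repair it by a small intervention [1, 3, 4, 5].

Gao, Li and Li [1] formulate this repair as optimal control. A pre-trained velocity field $b$, obtained for instance by Flow Matching [2], carries the standard Gaussian $\gamma$ to a law $\mu$. A control $a$ perturbs the dynamics at an energy cost:
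$$\dot X_t=b(X_t,t)+a_t,\qquad X_0\sim\gamma,\qquad \mathcal E=\mathbb E\int_0^1\frac{\lambda_t}{2}|a_t|^2\,dt. \tag{1}$$
They show that, as the weight $\lambda_t$ vanishes, the limiting terminal laws lie on the constraint set $\mathcal K$. Among such laws, they are closest to $\mu$ up to a constant factor. The authors also view their method as a form of conditioning. Their results leave open whether its output is near the conditional law $\nu=\mu(\cdot\mid\mathcal K)$.

There is reason to doubt it. A repair responds to the distance from $\mathcal K$, whereas conditioning responds to the volume of $\mathcal K$. Conditioning can therefore shift coordinates that the repair hardly touches. The classical estimate for this shift is Talagrand's inequality [12], which bounds $W_2^2(\mu,\nu)$ by a multiple of $\log(1/\mu(\mathcal K))$. That estimate is void for equality constraints and diverges as $\mathcal K$ becomes thin.

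We ask whether a constraint that is cheap to enforce must yield samples close to the conditional law. We work with closed convex $\mathcal K$, under the bi-Lipschitz assumption of [1] and one further assumption: $-\log\mu$ has a Hessian bounded by $\Lambda$. The paper has three goals.

**The first goal is a transport inequality for conditioning that survives thin constraints.** Theorem 1 bounds $W_2^2(\mu,\nu)$ by two costs of any Lipschitz convex-gradient map into $\mathcal K$: how far it moves points, and how far its Jacobian is from the identity. For the projection onto a polyhedron, the second cost is the expected number of active constraints. Neither $d$ nor $\mu(\mathcal K)$ enters, and $\mu$ may have exponentially many modes.

**The second goal is to bound the conditioning error by the control energy.** Theorem 2 gives the three bounds in the abstract. They hold for every control, including approximate schemes such as TOCFlow [1]. In particular, if the regularity constants stay bounded, energy and squared violation of order $o(d)$ force a squared error of order $o(d)$ for every convex constraint.

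**The third goal is to find the limits of these bounds.** Theorem 3 shows that the logarithm and the exponent $1/3$ cannot be improved, even for Gaussian data. Proposition 4 shows that convexity cannot simply be dropped. The general bounds are never smaller than the size of the repair itself, and Remark 3 shows that this is unavoidable. For Gaussian data, Theorem 4 gives a bound that does not grow with the distance to $\mathcal K$, provided the covariance is isotropic or the control is concentrated at the start of the flow.

### 1.1 Related Work

The closest results are in [1]. Its Proposition 4 and Theorem 2 compare the controlled law with $\mu$, and its Proposition 5 solves a two-dimensional Gaussian problem with one linear constraint. MintFlow [5] likewise bounds the distance to $\mu$ by the size of the intervention. Huang et al. [6] compare optimal control with exponential tilting for an isotropic Gaussian and a quadratic reward. Xu et al. [7] observe that optimizing the initial noise assigns incorrect weights to modes. Guo, Tang and Xu [8] prove error bounds for a different sampler, which learns the conditional drift. Projection is also used in place of conditioning in Bayesian statistics [10, 11]. We know of no earlier bound on the gap between the two that covers all convex sets and non-log-concave laws.

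Our proof uses displacement interpolation [13, 14] and the transport approach to Gaussian inequalities [15]. Bounding $W_2$ by a Hilbert–Schmidt discrepancy recalls the Stein-kernel inequality of Ledoux, Nourdin and Peccati [16]. Identifying the divergence of a projection with the dimension of a face is classical in shape-restricted regression [17]. The sub-Gaussian bound on the score used in Section 3.3 is also known; see [21].

A complementary viewpoint comes from Gaussian surface area. Its maximum has order $d^{1/4}$ over convex sets [18, 19], and it is at most of order $\sqrt{\log N}$ for polyhedra with $N$ facets (Nazarov; see [20]). Our extremal example is a tilted version of Nazarov's random polyhedron.

### 1.2 Organization

Section 2 fixes notation and assumptions. Section 3 states and proves the conditioning inequality and the energy bounds. Section 4 treats Gaussian data, sharpness and non-convex constraints. Section 5 applies the results to three classes of problems.

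## 2 Background and preliminaries

### 2.1 Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The $L^2$ norm of a random variable is $\|\cdot\|_2$. The relation $\lesssim$ hides a universal constant. Unless stated otherwise, $X\sim\mu$, and maps written without an argument are evaluated at $X$.

### 2.2 The reference flow and its terminal law

Let $\Phi_t$ be the flow of $b$ from time $0$ to time $t$, and let $\mu=(\Phi_1)_\#\gamma$. The field $b$ need not be an exact minimizer of any training loss.

**Assumption 1 (Reference flow).** The field $b$ is continuous, and is $C^1$ and uniformly Lipschitz in space. There are constants $0<c_-\le c_+$ such that $c_-|v|\le|D\Phi_t(x)v|\le c_+|v|$ for all $t,x,v$. The weight $\lambda_t$ is continuous and satisfies $\lambda_t\ge\underline\lambda>0$.

**Assumption 2 (Smooth terminal law).** The law $\mu$ has density $e^{-V}$, with $V\in C^2$ and $\|\nabla^2V\|\le\Lambda$.

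Assumption 1 is essentially that of [1], while Assumption 2 is additional. Talagrand's inequality for $\gamma$ [12], pushed forward by $\Phi_1$, gives
$$W_2^2(\pi,\mu)\le 2L\,\mathrm{KL}(\pi\,|\,\mu)\quad\text{for every law }\pi, \tag{2}$$
with $L=c_+^2$. We set $\kappa=L\Lambda$. Applying (2) to a translate of $\mu$ shows that $\kappa\ge1$. Inequality (2) also implies that $\mu$ has Gaussian tails [22].

For a Lipschitz vector field $w$, integration by parts gives
$$\mathbb E\langle\nabla V,w\rangle=\mathbb E\operatorname{div}w. \tag{3}$$
Taking $w=Q\nabla V$ for a fixed orthogonal projector $Q$ yields
$$\mathbb E|Q\nabla V|^2\le\Lambda\operatorname{rank}Q. \tag{4}$$

### 2.3 Transport by convex gradients

We use the following facts from Brenier and McCann; see [13] and [14, Lemma 5.5.3 and Section 6.2]. Every law $\pi$ with finite second moment is the image of $\mu$ under the gradient of a convex function, and every such gradient in $L^2(\mu)$ is an optimal map for $W_2$. If $\pi$ has a density, the Alexandrov Hessian of the convex function is positive definite almost everywhere.

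Conversely, let $F\in L^2(\mu)$ be a convex gradient whose Alexandrov Jacobian $DF$ is positive definite almost everywhere. Then $F_\#\mu$ has a density $p$ with $p(F)\det DF=e^{-V}$ almost everywhere. Hence
$$\mathrm{KL}(F_\#\mu\,|\,\mu)=\mathbb E\big[V(F)-V(X)-\log\det DF\big]. \tag{5}$$

### 2.4 The constraint set and the conditional law

**Assumption 3 (Convex constraint).** The set $\mathcal K\subsetneq\mathbb R^d$ is nonempty, closed and convex.

The conditional law $\nu$ is proportional to $e^{-V}$ on $\mathcal K$, with respect to Lebesgue measure on the affine hull of $\mathcal K$.

If $\mathcal K$ has empty interior, let $\mathcal K_\eta$ be its sum with the closed ball of radius $\eta$ in the directions orthogonal to its affine hull. Jensen's inequality gives $\mu(B(x,1))\ge|B(0,1)|\,e^{-\Lambda/2}e^{-V(x)}$, so $e^{-V}$ has a Gaussian envelope. Thus $\nu$ is well defined, and dominated convergence gives
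$$\mu(\cdot\mid\mathcal K_\eta)\to\nu\quad\text{weakly as }\eta\to0. \tag{6}$$

Let $\Pi$ be the Euclidean projection onto $\mathcal K$. It is a convex gradient with $0\preceq D\Pi\preceq I$ almost everywhere, and
$$\langle x-\Pi x,\;y-\Pi x\rangle\le0\quad\text{for all }y\in\mathcal K. \tag{7}$$
Define
$$\mathcal D=\mathbb E\operatorname{dist}^2(X,\mathcal K),\qquad \mathcal N=\mathbb E\operatorname{tr}(I-D\Pi).$$
The quantity $\mathcal D$ is the least value of $W_2^2(\mu,\pi)$ over laws $\pi$ on $\mathcal K$. For a polyhedron, $\mathcal N$ is the expected number of linearly independent constraints active at $\Pi X$; see Section 3.3.

## 3 A conditioning inequality and energy bounds

We compare conditioning with a class of maps that includes the projection.

**Definition 1 (Repair map).** A repair map is a Lipschitz map $S:\mathbb R^d\to\mathcal K$ that is the gradient of a convex function. Its displacement cost and distortion cost are
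$$\mathcal D(S)=\mathbb E|S-X|^2,\qquad \mathcal J(S)=\mathbb E\big\|(DS)^{1/2}-I\big\|_F^2 .$$

Since $(1-\sqrt p)^2\le1-p$ on $[0,1]$, we have $\mathcal J(\Pi)\le\mathcal N$.

The relative entropy of $\nu$ can be arbitrarily large when $\mathcal K$ is thin. The next proposition cancels this large term against the entropy of another feasible law. Write $B(y,x)=V(y)-V(x)-\langle\nabla V(x),y-x\rangle$.

**Proposition 1 (Exchange inequality).** *Suppose that (2) and Assumptions 2 and 3 hold, and that $\mathcal K$ has nonempty interior. Let $S$ be a repair map and let $T$ be the optimal map from $\mu$ to $\nu$. For $\theta\in(0,1)$, set*
$$F=(1-\theta)S+\theta T,\qquad G=(1-\theta)T+\theta\,\mathrm{id}.$$
*Then, with $\ell(\theta)=2\log(1/\theta)-(1-\theta)$,*
$$\mathrm{KL}(G_\#\mu\,|\,\mu)\le\mathbb E\big[B(F,X)+B(G,X)-B(T,X)\big]+\ell(\theta)\,\mathcal J(S).$$

The law $G_\#\mu$ lies on the Wasserstein geodesic from $\mu$ to $\nu$. Applying (2) to it gives the main inequality, which does not refer to a flow.

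**Theorem 1 (Conditioning inequality).** *Suppose that (2) and Assumptions 2 and 3 hold. For every repair map $S$,*
$$W_2^2(\mu,\nu)\le2\kappa\,\mathcal D(S)+8L\log(10\kappa)\,\mathcal J(S).$$
*In particular, $W_2^2(\mu,\nu)\le2\kappa\mathcal D+8L\log(10\kappa)\,\mathcal N$.*

To reach a bound in terms of energy, we must control distortion by displacement. The next two propositions do this under the hypotheses of Theorem 1. For polyhedra, the projection itself suffices.

**Proposition 2 (Number of active constraints).** *If $\mathcal K$ is an affine subspace, then $\mathcal N\le\Lambda\mathcal D$. If $\mathcal K$ is defined by $N$ linear inequalities, then*
$$\mathcal N\le6\Lambda\mathcal D\,\log\Big(e+\frac N{\Lambda\mathcal D}\Big).$$

For a general convex set we smooth the projection first.

**Proposition 3 (Smoothed projection).** *There is a repair map $S$ with*
$$\Lambda\mathcal D(S)+\mathcal J(S)\lesssim\Lambda\mathcal D+d^{1/3}(\Lambda\mathcal D)^{2/3}.$$

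Now consider any finite-energy control in (1). It may depend on $X_0$ and on additional randomness. Let $\rho_1$ be the law of $X_1$, and define $\Delta$ by
$$\sqrt\Delta=\frac{c_+}{c_-}\sqrt{\frac{2\mathcal E}{\underline\lambda}}+\big\|\operatorname{dist}(X_1,\mathcal K)\big\|_2 .$$
The second term vanishes when the constraint is met exactly.

**Theorem 2 (Energy bounds on the conditioning error).** *Under Assumptions 1–3,*
$$W_2^2(\mu,\nu)\lesssim\kappa\log(10\kappa)\,\Psi(\mathcal D)\qquad\text{and}\qquad W_2^2(\rho_1,\nu)\lesssim\kappa\log(10\kappa)\,\Psi(\Delta),$$
*where one may take*

1. *$\Psi(x)=x$ if $\mathcal K$ is an affine subspace;*
2. *$\Psi(x)=x\log\big(e+N/(\Lambda x)\big)$ if $\mathcal K$ is defined by $N$ linear inequalities;*
3. *$\Psi(x)=x+(d/\Lambda)^{1/3}x^{2/3}$ for every $\mathcal K$.*

**Remark 1 (The selection principle).** Theorem 2 of [1] says that optimal control nearly minimizes $W_2(\mu,\cdot)$ over laws on $\mathcal K$. The first bound above says that the conditional law also nearly minimizes it, up to a constant for affine constraints and up to a logarithm for polyhedra.

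### 3.1 The exchange inequality

*Proof of Proposition 1.* Put $t=1-\theta$, $A=DT$ and $P=DS$. The maps $F$ and $G$ are convex gradients, with
$$DF=tP+\theta A\succeq\theta A,\qquad DG=tA+\theta I\succeq\theta I.$$
Formula (5) therefore applies to $T$, $F$ and $G$. Since $\mathrm{KL}(\nu|\mu)=\log(1/\mu(\mathcal K))$ is finite, $\log\det A$ is integrable. The two lower bounds above then show that all three entropies are finite.

By convexity, $F$ takes values in $\mathcal K$. Every law $\pi$ on $\mathcal K$ satisfies $\mathrm{KL}(\pi|\mu)=\mathrm{KL}(\pi|\nu)+\mathrm{KL}(\nu|\mu)$. Hence $\mathrm{KL}(F_\#\mu|\mu)\ge\mathrm{KL}(T_\#\mu|\mu)$, and (5) gives
$$\mathrm{KL}(G_\#\mu|\mu)\le\mathbb E\big[V(F)+V(G)-V(T)-V(X)\big]-\mathbb E\log\frac{\det DF\,\det DG}{\det A}. \tag{8}$$

We treat the potential term first. Since $F+G-T-X=t(S-X)$, identity (3) shows that it equals
$$\mathbb E\big[B(F,X)+B(G,X)-B(T,X)\big]+t\,\mathbb E\operatorname{tr}(P-I). \tag{9}$$
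Only the Lipschitz map $S$ has been integrated by parts, so no regularity of $T$ is needed.

For the determinant term, observe that
$$t\begin{pmatrix}P&P^{1/2}\\P^{1/2}&I\end{pmatrix}+\theta\begin{pmatrix}A&I\\I&A^{-1}\end{pmatrix}\succeq0,$$
because each summand is a Gram matrix. The diagonal blocks of the sum are $DF$ and $DG\,A^{-1}$. Taking a Schur complement gives
$$\frac{\det DF\,\det DG}{\det A}\ge\det\big(tP^{1/2}+\theta I\big)^2. \tag{10}$$
The right side no longer involves $A$.

Write the eigenvalues of $P^{1/2}$ as $1+s_i$, with $s_i\ge-1$. Then
$$t\operatorname{tr}(P-I)-2\log\det(tP^{1/2}+\theta I)=\sum_i\Big[ts_i^2+2\big(ts_i-\log(1+ts_i)\big)\Big].$$
The function $(x-\log(1+x))/x^2=\int_0^1v(1+vx)^{-1}dv$ is decreasing. Comparing $x=ts_i$ with $x=-t$ gives
$$ts_i-\log(1+ts_i)\le s_i^2\big(\log(1/\theta)-t\big).$$
The sum is therefore at most $\ell(\theta)\sum_is_i^2$. Combining this with (8)–(10) proves the claim. ∎

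### 3.2 The conditioning inequality

*Proof of Theorem 1.* Suppose first that $\mathcal K$ has nonempty interior. Let $U=T-X$ and $W=W_2(\mu,\nu)=\|U\|_2$. Assumption 2 and convexity of the square give
$$B(F,X)\le\tfrac\Lambda2\big|\theta U+(1-\theta)(S-X)\big|^2\le\tfrac\Lambda2\big(\theta|U|^2+|S-X|^2\big).$$
For $s\in[0,1]$, the derivative of $s\mapsto B(X+sU,X)$ is at most $\Lambda|U|^2$ in absolute value. Hence $B(G,X)-B(T,X)\le\theta\Lambda|U|^2$. Proposition 1 now gives
$$\mathrm{KL}(G_\#\mu|\mu)\le\tfrac32\theta\Lambda W^2+\tfrac12\Lambda\mathcal D(S)+2\log(1/\theta)\,\mathcal J(S).$$

The map $G$ is optimal, so $W_2(\mu,G_\#\mu)=(1-\theta)W$. By (2),
$$\big[(1-\theta)^2-3\theta\kappa\big]W^2\le\kappa\mathcal D(S)+4L\log(1/\theta)\,\mathcal J(S).$$
Choose $\theta=1/(10\kappa)$. Since $\kappa\ge1$, the bracket is at least $0.81-0.3>1/2$, which proves the inequality.

If $\mathcal K$ has empty interior, then $S$ is also a repair map for every $\mathcal K_\eta$. The result follows from (6) and the weak lower semicontinuity of $W_2$. ∎

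### 3.3 The number of active constraints

*Proof of Proposition 2.* By (3),
$$\mathcal N=\mathbb E\langle\nabla V,X-\Pi X\rangle. \tag{11}$$
If $\mathcal K$ is affine, let $Q$ project onto its normal space. Then $\mathcal N=\operatorname{rank}Q$, and (4) and (11) give $\mathcal N\le\sqrt{\Lambda\mathcal N\mathcal D}$, as required.

Now let $\mathcal K$ be defined by $N$ inequalities. For $J\subseteq\{1,\dots,N\}$, let $Q_J$ project onto the span of the corresponding normals. Choose $J(x)$ to index a basis of the normals active at $\Pi x$, by a fixed rule for each face.

The space $\mathbb R^d$ is partitioned into finitely many convex cells, each the sum of the relative interior of a face and its normal cone. On each cell, $\Pi$ is the orthogonal projection onto the affine hull of the face. Consequently, for almost every $x$,
$$I-D\Pi(x)=Q_{J(x)},\qquad x-\Pi x\in\operatorname{range}Q_{J(x)}.$$
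In particular, $\mathcal N=\mathbb E|J(X)|$.

For any vector $u$, Assumption 2 gives
$$1=\int e^{-V(x-u)}dx\ge e^{-\Lambda|u|^2/2}\,\mathbb E\,e^{\langle u,\nabla V\rangle}.$$
Substitute $u=Q_J\xi/\sqrt{2\Lambda}$ with $\xi\sim\gamma$ and average over $\xi$. For every fixed $J$, this yields
$$\mathbb E\exp\Big(\frac{|Q_J\nabla V|^2}{4\Lambda}\Big)\le2^{|J|/2}.$$
For $q>0$, Jensen's inequality and a sum over all $J$ then give
$$\frac{\mathbb E|Q_{J(X)}\nabla V|^2}{4\Lambda}+\mathcal N\log q\le\log\sum_J(\sqrt2\,q)^{|J|}\le\sqrt2\,qN.$$

We may assume $\mathcal N>0$ and take $q=\mathcal N/N$. Applying Cauchy–Schwarz in (11), we obtain
$$\mathcal N\le4\Lambda\mathcal D\big(\sqrt2+\log(N/\mathcal N)\big).$$
If $\mathcal N\le4\Lambda\mathcal D$, the claim already holds. Otherwise $\log(N/\mathcal N)\le\log(N/(4\Lambda\mathcal D))$, and the claim follows because $\sqrt2-\log4<1/2$. ∎

### 3.4 The smoothed projection

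*Proof of Proposition 3.* Fix $\varepsilon\in(0,1/4]$, and put $h=\varepsilon/\Lambda$ and $\sigma=\sqrt{2h}$. With $\xi\sim\gamma$, let $\Pi_\sigma(z)=\mathbb E_\xi\Pi(z+\sigma\xi)$. This map is smooth and takes values in $\mathcal K$. Its Jacobian is symmetric and lies between $0$ and $I$.

Define $S(x)$ as the solution of
$$S(x)=\Pi_\sigma(z(x)),\qquad z(x)=x-h\nabla V(S(x)).$$
The right side is an $\varepsilon$-contraction in $S(x)$, so the solution is unique. By the implicit function theorem it is $C^1$. With $P=D\Pi_\sigma(z(x))$ and $H=\nabla^2V(S(x))$,
$$DS=(I+hPH)^{-1}P=P^{1/2}\big(I+hP^{1/2}HP^{1/2}\big)^{-1}P^{1/2}.$$
This matrix is symmetric and positive semidefinite, and $\|DS-P\|\le2\varepsilon$. Hence $S$ is a repair map.

Let $u=\mathrm{id}-\Pi$, which is 1-Lipschitz and satisfies $|u|=\operatorname{dist}(\cdot,\mathcal K)$. Set
$$q(x)^2=\mathbb E_\xi|u(z(x)+\sigma\xi)|^2,\qquad q_0(x)^2=\mathbb E_\xi|u(x-h\nabla V(x)+\sigma\xi)|^2 .$$
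Then $q\le q_0+\varepsilon|S-x|$ and $|S-x|\le q+h|\nabla V(x)|+\varepsilon|S-x|$. It follows that
$$|S-x|\le2q_0+2h|\nabla V(x)|. \tag{12}$$

To bound $q_0$, let $Y$ be the stationary Langevin diffusion $dY_s=-\nabla V(Y_s)ds+\sqrt2\,d\mathsf B_s$, with $Y_0=X$ and $\mathsf B$ a Brownian motion. By (4), $\|Y_s-Y_0\|_2\le s\sqrt{\Lambda d}+\sqrt{2sd}$. Therefore
$$\big\|Y_h-(X-h\nabla V(X)+\sqrt2\,\mathsf B_h)\big\|_2\le\Lambda\int_0^h\|Y_s-Y_0\|_2\,ds\le2\varepsilon^{3/2}\sqrt{d/\Lambda}.$$
Since $Y_h\sim\mu$, we get $\|q_0\|_2\le\sqrt{\mathcal D}+2\varepsilon^{3/2}\sqrt{d/\Lambda}$. Together with (4) and (12), this gives
$$\|S-X\|_2\le2\sqrt{\mathcal D}+4\varepsilon\sqrt{d/\Lambda},\qquad\|q\|_2\le2\sqrt{\mathcal D}+4\varepsilon^{3/2}\sqrt{d/\Lambda}.$$

Gaussian integration by parts gives $I-P=\sigma^{-1}\mathbb E_\xi[u(z+\sigma\xi)\xi^\top]$. By Bessel's inequality, $\|I-P\|_F\le q/\sigma$. Since $|\sqrt p-1|\le|p-1|$ for $p\ge0$,
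$$\sqrt{\mathcal J(S)}\le\|q\|_2/\sigma+2\varepsilon\sqrt d\le\sqrt{2\Lambda\mathcal D/\varepsilon}+5\varepsilon\sqrt d .$$
Thus $\Lambda\mathcal D(S)+\mathcal J(S)\lesssim\Lambda\mathcal D/\varepsilon+\varepsilon^2d$. The choice $\varepsilon=\min\{1/4,(\Lambda\mathcal D/d)^{1/3}\}$ completes the proof. ∎

### 3.5 Energy bounds on the conditioning error

*Proof of Theorem 2.* The bound on $W_2^2(\mu,\nu)$ follows from Theorem 1. We use Proposition 2 in cases 1 and 2, and Proposition 3 in case 3.

For the second bound, we pass to the initial co-moving frame of [1]. The process $Z_t=\Phi_t^{-1}(X_t)$ satisfies $\dot Z_t=D\Phi_t(Z_t)^{-1}a_t$. Hence
$$|X_1-\Phi_1(X_0)|\le c_+|Z_1-Z_0|\le\frac{c_+}{c_-}\int_0^1|a_t|\,dt.$$
Since $\Phi_1(X_0)\sim\mu$, Cauchy–Schwarz gives both $W_2^2(\rho_1,\mu)\le\Delta$ and $\mathcal D\le\Delta$. Each $\Psi$ is increasing and satisfies $\Psi(x)\ge x$. The triangle inequality finishes the proof. ∎

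## 4 Sharpness and analysis in the Gaussian setting

Let $\mu$ be Gaussian with mean $m$ and covariance $\Sigma\succ0$, and let $b$ be its exact Flow Matching velocity. With $\Sigma_t=(1-t)^2I+t^2\Sigma$, the flow is $\Phi_t(x)=tm+\Sigma_t^{1/2}x$. Variation of constants gives
$$\Sigma^{-1/2}(X_1-m)=X_0+\int_0^1\Sigma_t^{-1/2}a_t\,dt.$$
The least energy that produces a displacement $v$ in these whitened coordinates is $\frac12\langle v,\Gamma^{-1}v\rangle$, where
$$\Gamma=\int_0^1\lambda_t^{-1}\Sigma_t^{-1}dt.$$
The minimum-energy control subject to $X_1\in\mathcal K$ therefore projects $X_0$ onto the whitened constraint set in the metric $\Gamma^{-1}$. We write $\rho_1^\star$ for its terminal law.

If $\mu=\gamma$ and $\lambda_t\equiv1$, then $\Gamma=\frac\pi2I$, $c_+=1$, $c_-=1/\sqrt2$ and $\kappa=\Lambda=1$. In that case
$$\rho_1^\star=\Pi_\#\gamma,\qquad\mathcal E=\mathcal D/\pi,\qquad\Delta=4\mathcal D/\pi. \tag{13}$$
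This simplest model already saturates Theorem 2.

**Theorem 3 (Sharpness).** *Let $\mu=\gamma$ and $\lambda_t\equiv1$. There is a universal $R_0$ with the following property. For all integers $R\ge R_0$ and $k\ge1$, there is a polyhedron in dimension $d=k(R^4+1)$, defined by $N=k\lceil\sqrt{2\pi}\,Re^{R^2/2}\rceil$ inequalities, for which the optimal control satisfies*
$$\Delta\lesssim k/R^2\qquad\text{and}\qquad W_2^2(\rho_1^\star,\nu)\gtrsim k .$$

For these parameters, both $\Delta\log(e+N/\Delta)$ and $\Delta+d^{1/3}\Delta^{2/3}$ are $\lesssim k$. So cases 2 and 3 of Theorem 2 are attained up to constants. With $k=1$, the energy tends to zero as $R$ grows while the error stays bounded below.

The exchange inequality also gives a finer estimate for Gaussian data. Let hats denote images under $x\mapsto\Sigma^{-1/2}(x-m)$. Let $\widehat{\mathcal D}$ and $\widehat{\mathcal N}$ be the quantities of Section 2.4 for the pair $(\gamma,\widehat{\mathcal K})$.

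**Theorem 4 (Gaussian data).** *Let $\mu$ and $b$ be as above, let $\mathcal K$ satisfy Assumption 3, and let $\chi$ be the condition number of $\Gamma$. Then*
$$W_2(\widehat\rho_1^{\,\star},\widehat\nu)\le\sqrt{\widehat{\mathcal N}}+\frac{\chi-1}{2}\sqrt{\widehat{\mathcal D}}.$$
*In particular, $W_2^2\big(\Pi_\#\gamma,\gamma(\cdot\mid\mathcal K)\big)\le\mathbb E\operatorname{tr}(I-D\Pi)$ for every such $\mathcal K$.*

We have $\chi=1$ for isotropic data and any schedule. For general $\Sigma$, we have $\chi\to1$ as the normalized weight $\lambda_t^{-1}dt$ concentrates at $t=0$. In these regimes $r$ linear inequalities cause a squared whitened error of at most $r$, however far the feasible set is from the data.

**Remark 2 (The constant one is optimal).** Take the cone $\{(x_0,x')\in\mathbb R\times\mathbb R^k:|x'|\le\eta x_0\}$ and let $\eta\to0$. The conditional law of $x_0$ tends to the chi law with $k+1$ degrees of freedom. The projection tends to $(\max(x_0,0),0)$, and $\mathcal N\to k+\frac12$ by (11). Comparing means shows that the squared error is at least $(1-o(1))k$ as $k\to\infty$.

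**Remark 3 (The error can be as large as the repair).** Let $\widehat{\mathcal K}=\{\langle v,x\rangle=s\}$, where the unit vector $v$ is not an eigenvector of $\Gamma$. The controlled mean is $s\Gamma v/\langle v,\Gamma v\rangle$, while the conditional mean is $sv$. As $s\to\infty$, the error is of the same order as $\sqrt{\widehat{\mathcal D}}$.

Finally, small energy gives no guarantee for a general smooth constraint.

**Proposition 4 (A non-convex constraint).** *Let $\mu=\gamma$ on $\mathbb R^2$. For all $\alpha,\delta>0$ there is a smooth function $f$ with the following two properties. The curve $\mathcal M=\{x_2=f(x_1)\}$ satisfies $\mathbb E\operatorname{dist}^2(X,\mathcal M)\le\delta$. The coordinate $x_1$ has mean at least $\alpha-\delta$ under the conditional law, defined as the limit of conditioning on $|x_2-f(x_1)|\le\eta$ as $\eta\to0$.*

With $\lambda_t\equiv1$, the optimal energy is then at most $\delta/\pi$, while the error is at least $\alpha-\delta-\sqrt\delta$.

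### 4.1 A polyhedron that attains the bounds

*Proof of Theorem 3.* We first treat $k=1$. Let $\phi$ be the standard normal density, and put $n=R^4$ and $N_0=\lceil R/\phi(R)\rceil$. Draw $g_1,\dots,g_{N_0}$ independently from the centered Gaussian law with covariance $I_n/n$. Define
$$\mathcal K_0=\big\{(x_0,x')\in\mathbb R\times\mathbb R^n:\langle g_i,x'\rangle\le w\text{ for all }i\big\},\qquad w=R+x_0/R .$$
Put $s=|x'|/\sqrt n$ and $\beta=w/s$. For fixed $x=(x_0,x')$, the variables $\langle g_i,x'\rangle/s$ are independent and standard normal.

**Step 1: projection is cheap.** Let $\mathcal G$ be the event that $\frac12\le|g_i|^2\le2$ for all $i$ and $|\langle g_i,g_j\rangle|\le4/R$ for all $i\ne j$. A norm condition fails with probability at most $2e^{-cn}$, for a universal $c>0$. Given $|g_i|^2\le2$, an inner-product condition fails with probability at most $2e^{-4R^2}$. Since $N_0^2\lesssim R^2e^{R^2}$, we have $\mathbb P(\mathcal G)\to1$ as $R\to\infty$.

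Let $\mathcal T=\{|x_0|\le R^2/4,\ \frac12\le s\le\frac32\}$. On this set, $w\ge3R/4$ and $\beta\ge R/2$. Define
$$v_i=(\langle g_i,x'\rangle-w)_+,\qquad v=\sum_iv_i,\qquad y=2\sum_iv_ig_i,\qquad\tau=8v/R .$$
On $\mathcal G$ we have $\langle g_j,y\rangle\ge v_j-\tau$, and hence $\langle g_j,x'-y\rangle\le w+\tau$ for every $j$. Thus, for $x\in\mathcal T$, the point $\big(x_0,\frac w{w+\tau}(x'-y)\big)$ lies in $\mathcal K_0$. Consequently,
$$\operatorname{dist}(x,\mathcal K_0)\le\frac\tau w|x'|+|y|\le19v .$$

The inequality $\phi(\beta+z)\le\phi(\beta)e^{-\beta z}$ gives
$$\mathbb E_gv_i\le\frac{s\,\phi(\beta)}{\beta^2},\qquad\mathbb E_gv_i^2\le\frac{2s^2\phi(\beta)}{\beta^3}.$$
Moreover, $N_0\phi(\beta)\le2Re^{R(R-\beta)}$. On $\mathcal T$,
$$R(R-\beta)=R^2(1-1/s)-x_0/s\le Y,\qquad Y:=|x'|-\sqrt n+2|x_0| .$$
By independence, $\mathbb E_gv^2\lesssim(e^Y+e^{2Y})/R^2$ on $\mathcal T$. Gaussian concentration of $|x'|$ shows that $\int e^{2Y}d\gamma\lesssim1$.

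Off $\mathcal T$ we use $\operatorname{dist}(x,\mathcal K_0)\le|x|$, which holds because $0\in\mathcal K_0$. Since $\gamma(\mathcal T^c)$ is exponentially small in $n$, this region contributes $O(R^{-2})$. We conclude that
$$\mathbb E_g[\mathcal D\,\mathbf 1_{\mathcal G}]\lesssim R^{-2}. \tag{14}$$

**Step 2: conditioning shifts $x_0$.** Let $M=\int_{\mathcal K_0}x_0\,d\gamma$, so that $|M|\le1$. With $\bar\phi$ denoting the standard normal upper tail,
$$\mathbb E_gM=\int x_0\big(1-\bar\phi(\beta)\big)^{N_0}d\gamma .$$
As $R\to\infty$, the variable $\zeta_n=|x'|-\sqrt n$ converges in law to a centered normal variable $\zeta$ of variance $1/2$, independent of $x_0$. Also $\beta=R+(x_0-\zeta_n)/R+O_{\mathbb P}(R^{-3})$. By Mills' ratio, $(x_0,N_0\bar\phi(\beta))$ converges in law to $(x_0,e^{\zeta-x_0})$. The integrand is dominated by $|x_0|$, so
$$\mathbb E_gM\to\mathbb E\big[x_0\exp(-e^{\zeta-x_0})\big]=:4c_0 .$$
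This limit is positive, because the second factor is strictly increasing in $x_0$.

For large $R$ we therefore have $\mathbb E_gM\ge3c_0$, and hence $\mathbb P(M\ge c_0)\ge2c_0$. By (14), Markov's inequality and $\mathbb P(\mathcal G)\to1$, some realization satisfies both $M\ge c_0$ and $\mathcal D\lesssim R^{-2}$.

Fix that realization. The conditional mean of $x_0$ is $M/\gamma(\mathcal K_0)\ge c_0$. Its mean under $\Pi_\#\gamma$ is at most $\sqrt{\mathcal D}$, which is at most $c_0/2$ for large $R$.

**Step 3: products.** Take $\mathcal K=\mathcal K_0^k$. Projection and conditioning both act separately on each block. Thus $\mathcal D\lesssim k/R^2$, and the means of $\Pi_\#\gamma$ and $\nu$ are at squared distance at least $kc_0^2/4$. Together with (13), this proves the theorem. ∎

### 4.2 The bound for Gaussian data

*Proof of Theorem 4.* We work in whitened coordinates and drop the hats. Suppose first that $\mathcal K$ has nonempty interior.

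Apply Proposition 1 with $\mu=\gamma$, $S=\Pi$ and $\theta=1-t$. Here $B(y,x)=|y-x|^2/2$ and $\ell(1-t)=t+O(t^2)$. Relative entropy is nonnegative, so
$$0\le-t\,\mathbb E\langle T-X,\,T-\Pi X\rangle+t\,\mathcal N+O(t^2).$$
Dividing by $t$ and letting $t\to0$ gives $\mathbb E\langle T-X,T-\Pi X\rangle\le\mathcal N$. By (7), $\langle X-\Pi X,T-\Pi X\rangle\le0$. Adding these inequalities yields
$$W_2^2(\Pi_\#\gamma,\nu)\le\mathbb E|T-\Pi X|^2\le\mathcal N. \tag{15}$$
If $\mathcal K$ has empty interior, apply (15) to $\mathcal K_\eta$. The projection onto $\mathcal K_\eta$ is within $\eta$ of $\Pi$. By (6) and (11), the inequality passes to the limit.

It remains to compare the two projections. Let $A$ be the positive multiple of $\Gamma^{-1}$ with $\|A-I\|=\omega:=(\chi-1)/(\chi+1)$. Let $y$ be the projection of $x$ in the metric $A$, and let $y_0=\Pi x$. Then $\langle A(x-y),y_0-y\rangle\le0$, while (7) gives $\langle x-y_0,y_0-y\rangle\ge0$. Therefore
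$$(1-\omega)|y-y_0|^2\le-\langle A(x-y_0),y_0-y\rangle\le\omega\,|x-y_0|\,|y-y_0| .$$
Thus $|y-y_0|\le\frac{\chi-1}2\operatorname{dist}(x,\mathcal K)$. Combining this with (15) proves the theorem. ∎

### 4.3 A non-convex constraint

*Proof of Proposition 4.* Take $f(x_1)=A(x_1)\sin(\omega x_1)$ with $A(x_1)=A_0e^{-\alpha x_1}$. We let $\omega\to\infty$ first and then $A_0\to\infty$.

The zeros of $f$ give $\operatorname{dist}(x,\mathcal M)\le|x_2|+\pi/\omega$. As $\omega\to\infty$, the upper limit of this distance is at most $(|x_2|-A(x_1))_+$. Dominated convergence shows that the mean squared distance tends to zero in the iterated limit.

The conditional density of $x_1$ is proportional to $\phi(x_1)\phi(f(x_1))$. As $\omega\to\infty$, averaging over the oscillations replaces $\phi(f(x_1))$ by $p(A(x_1))$, where
$$p(A)=\frac1{2\pi}\int_0^{2\pi}\phi(A\sin\vartheta)\,d\vartheta .$$
The function $Ap(A)$ is bounded and tends to $1/\pi$ as $A\to\infty$. Hence $A_0\,p(A(x_1))\to e^{\alpha x_1}/\pi$, with a dominating multiple of $e^{\alpha x_1}$. The conditional mean therefore tends to that of the density proportional to $\phi(x_1)e^{\alpha x_1}$, which is $\alpha$. ∎

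## 5 Representative applications

### 5.1 Equality constraints: boundary data and linear conservation laws

Prescribed boundary values, linear conservation laws and discretized linear PDEs define affine subspaces. These sets have probability zero, so Talagrand's inequality alone says nothing about them. Under Assumptions 1 and 2, any control that meets such a constraint exactly satisfies
$$W_2^2(\rho_1,\nu)\lesssim\kappa\log(10\kappa)\,\frac{c_+^2}{c_-^2}\,\frac{\mathcal E}{\underline\lambda}.$$
The prefactor has no explicit dependence on the number of equations, on how they are conditioned, or on the dimension. The Darcy and turbulence constraints in [1] are not convex and are not covered.

### 5.2 Inequality constraints: safety corridors

A corridor imposed at $n$ grid points is a polyhedron with $N=2n$ inequalities. Theorem 1 charges only for the constraints that the projection activates, and it does not depend on the width of the corridor. In Theorem 2, the number of grid points enters explicitly only through a logarithm, although $\kappa$ and the energy may also depend on the grid. For a nondegenerate discretized Gaussian process, Theorem 4 gives a reason to apply the control early. Doing so removes the part of the bound that grows with the distance to the corridor.

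### 5.3 General convex constraints on a multimodal model

Let the coordinates of $\mu$ be independent, each an equal mixture of two unit-variance Gaussians centered at $\pm\alpha$. For $\alpha>1$, this law has $2^d$ modes. Its potential has second derivative $1-\alpha^2\operatorname{sech}^2(\alpha x_i)$ in each coordinate. With $v_t^2=(1-t)^2+t^2$, the exact Flow Matching velocity acts on each coordinate by
$$b(x,t)=\frac{\dot v_t}{v_t}\,x+\Big(1-\frac{t\dot v_t}{v_t}\Big)\,\alpha\tanh\Big(\frac{t\alpha x}{v_t^2}\Big).$$
Its spatial derivative is bounded, so Assumptions 1 and 2 hold with constants $c_\pm$ and $\Lambda$ that depend only on $\alpha$.

Take $\lambda_t\equiv1$. For every closed convex constraint and every control that satisfies it, Theorem 2 gives
$$\frac{W_2^2(\rho_1,\nu)}{d}\le C_\alpha\Big[\frac{\mathcal E}{d}+\Big(\frac{\mathcal E}{d}\Big)^{2/3}\Big],$$
where $C_\alpha$ depends only on $\alpha$. Vanishing energy per coordinate therefore implies vanishing conditioning error per coordinate, even when the constraint couples all coordinates.
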